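# ON THE SOLUTION SELECTED BY TIKHONOV REGULARIZATION WHEN THE MINIMIZERS ARE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the $L^2$-Tikhonov regularization of a least-squares problem with an $L^1$-term and a sign constraint. Such a problem can have many measure-valued solutions and none in $L^2(\Omega)$. We ask which of them is approached as the regularization vanishes. A structural assumption on the adjoint state provides an exponent $\kappa\in[0,\infty]$ and a measure $\nu$. For finitely many measurements and under an interior point condition, the limit is the solution of minimal $L^q(\nu)$-norm with $q=(\kappa+2)/(\kappa+1)$, or the solution of maximal entropy if $\kappa=\infty$. Conversely, convergence for all such problems with a given adjoint state forces the assumption, provided that the support of $\nu$ has at least three points. If a solution in $L^q(\nu)$ exists, we remove the interior point condition in two cases: for finitely many analytic measurements and almost all data, and for arbitrary observation spaces and non-degenerate interior maxima of the adjoint state. In the second case we also obtain the exact blow-up of the $L^2$-norm and a sharp condition on the noise level.

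**Key words.** Tikhonov regularization, minimum norm solution, sparsity, measure-valued solutions, regular variation, maximum entropy

**AMS subject classifications.** 49N45, 49J45, 47A52, 26A12

## 1. Introduction.

This article is concerned with the minimization problem

$$
\begin{aligned}
\text{Minimize}\quad & J_0(u):=\tfrac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}\\
\text{such that}\quad & u\ge0\ \text{ a.e. on }\Omega .
\end{aligned}\tag{P}
$$

The set $\Omega\subset\mathbb R^n$ is open and bounded, $Y$ is a real Hilbert space, $z\in Y$, and $\beta>0$. The operator is $\mathcal Su=\int_\Omega ku\,dx$ with a kernel $k\in C(\bar\Omega;Y)$. For $\alpha>0$ and data with $\|z_\delta-z\|_Y\le\delta$, the regularized problem reads

$$
\begin{aligned}
\text{Minimize}\quad & J_{\alpha,\delta}(u):=\tfrac12\|\mathcal Su-z_\delta\|_Y^2+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2\\
\text{such that}\quad & u\ge0\ \text{ a.e. on }\Omega .
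\end{aligned}
$$

We denote its solution by $u_{\alpha,\delta}$ and drop the index $\delta$ for exact data.

These problems belong to the class studied by D. Wachsmuth and G. Wachsmuth [21]. They show that $u_\alpha$ stays bounded in $L^2(\Omega)$ exactly when (P) is solvable in that space, and the limit is then the solution of minimal $L^2$-norm. They also point out that the $L^1$-term does not guarantee solvability unless one admits measures. Their convergence rates depend on an exponent $\kappa$, which bounds the volume of the set where the adjoint state is $\epsilon$-close to the threshold $\beta$ by $C\epsilon^\kappa$.

We ask what replaces the minimum norm solution when all solutions are singular measures. The penalty is infinite at each of them, so it cannot rank them directly. It turns out that the exponent $\kappa$ takes on a new role: it determines which norm is minimized in the limit.

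For problems in measure spaces we refer to [4, 6]. It is known that subsequences of $u_\alpha$ converge to measure-valued solutions, and orders of convergence for the optimal value are available [5, 20]. As far as we know, the limit has not been identified when the solution is not unique. The closest results concern optimal transport. There, precise asymptotics for the quadratic penalty were derived in settings with a unique optimal plan [12, 13]. Selection among singular plans was studied for the entropic penalty [18, 19]. In [18] the limiting criterion is again an entropy, whereas in our problem the criterion differs from the penalty.

Our starting point is an asymptotic form of the structural assumption of [21]. It yields the exponent $\kappa$ and a probability measure $\nu$, see Assumption 3.1. Let $\mu^\dagger$ be the solution whose density with respect to $\nu$ has minimal norm in

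$$L^q(\nu),\qquad q=\frac{\kappa+2}{\kappa+1},$$

or has maximal entropy if $\kappa=\infty$. The classical minimum norm solution belongs to $\kappa=0$. We prove convergence to $\mu^\dagger$ in three situations:

- $\dim Y<\infty$, and both Assumption 3.1 and an interior point condition hold (Theorem 3.5).
- $Y$ is arbitrary, $k$ is $C^1$, the adjoint state has a non-degenerate manifold of interior maxima, and a solution in $L^q(\nu)$ exists (Theorem 3.7).
- $\dim Y<\infty$, $\Omega$ and $k$ are subanalytic, $z$ lies outside a null set, and a solution in $L^q(\nu)$ exists (Theorem 5.1).

In the last two situations Assumption 3.1 holds automatically. In the first it is necessary, in the sense of Theorem 4.1, as soon as the support of $\nu$ has three points. We do not identify the limit when no solution is carried by the support of $\nu$.

Section 2 collects basic facts. The structural assumption and the first two convergence theorems follow in Section 3. Section 4 contains the converse, and Section 5 treats analytic kernels.

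## 2. Setting and preliminary results.

Let $\mathcal M_+$ be the cone of finite non-negative Borel measures on $\bar\Omega$. We identify a function $u$ with the measure $u\,dx$ and write $\rightharpoonup$ for weak-star convergence. The operator $\mathcal S$ and the functional $J_0$ extend to $\mathcal M_+$ in the obvious way, and $\mathcal S^\star w=(k(\cdot),w)_Y\in C(\bar\Omega)$. Since $k$ is continuous, $\mu_j\rightharpoonup\mu$ implies $\mathcal S\mu_j\to\mathcal S\mu$ in $Y$. The letters $c$ and $C$ stand for positive constants that are independent of the parameters tending to zero.

REMARK 2.1. *The problem without sign constraint is included. Regard the pair $(u_+,u_-)$ as one non-negative function on two separated translates of $\Omega$, with kernels $k$ and $-k$. In effect, the adjoint state $p_0$ is then replaced by $|p_0|$ below.*

**2.1. Optimality conditions.** By [21, (2.3)], the regularized solution is characterized by

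$$u_{\alpha,\delta}=\tfrac1\alpha(\mathcal S^\star r_{\alpha,\delta}-\beta)_+,\qquad r_{\alpha,\delta}:=z_\delta-\mathcal Su_{\alpha,\delta}.\tag{2.1}$$

It depends continuously on $\alpha>0$, see [21, Corollary 2.10].

The set $M_0$ of minimizers of $J_0$ in $\mathcal M_+$ is non-empty by weak-star compactness. A measure $\mu$ belongs to $M_0$ if and only if $\mathcal S^\star(z-\mathcal S\mu)\le\beta$, with equality on $\operatorname{supp}\mu$. This follows from convexity by varying $\mu$ in the directions $\delta_x$ and $-\mu$. By strict convexity, all solutions have the same state $y_0=\mathcal S\mu$. We put

$$r_0:=z-y_0,\qquad p_0:=\mathcal S^\star r_0,\qquad g:=\beta-p_0\ge0,\qquad K:=\{x\in\bar\Omega:\ g(x)=0\}.$$

Then

$$M_0=\{\mu\in\mathcal M_+:\ \mathcal S\mu=y_0,\ \operatorname{supp}\mu\subset K\},$$

and all solutions have the same mass $(r_0,y_0)_Y/\beta$. If $y_0=0$, then $M_0=\{0\}$. **We assume $y_0\ne0$ throughout.** Hence $K\neq\emptyset$, and (P) has no solution in $L^2(\Omega)$ if $K$ is a null set.

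Expanding the square gives, for $u\ge0$,

$$J_{\alpha,\delta}(u)=\tfrac12\|\mathcal Su-y_0-(z_\delta-z)\|_Y^2+\int_\Omega\Big(gu+\frac\alpha2u^2\Big)dx+(r_0,z_\delta)_Y-\tfrac12\|r_0\|_Y^2.\tag{2.2}$$

For $\delta=0$ the last two terms add up to $\min_{\mathcal M_+}J_0$.

**2.2. Convergence of subsequences.** Let $D_\alpha:=J_\alpha(u_\alpha)-\min_{\mathcal M_+}J_0$. This number is positive because $y_0\neq0$. The following facts are standard.

LEMMA 2.2. *As $(\alpha,\delta)\to0$, the functions $u_{\alpha,\delta}$ are bounded in $L^1(\Omega)$, and their weak-star cluster points belong to $M_0$. Moreover, $r_{\alpha,\delta}\to r_0$ and $D_\alpha\to0$.*

*Proof.* We have $\limsup J_{\alpha,\delta}(u_{\alpha,\delta})\le J_0(v)$ for all non-negative $v\in L^2(\Omega)$. These functions are sequentially weak-star dense in $\mathcal M_+$, and $J_0$ is sequentially weak-star continuous there. Hence $\limsup J_{\alpha,\delta}(u_{\alpha,\delta})\le\min J_0$. Since $\beta>0$, all claims follow. □

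## 3. The selected solution.

**3.1. Structural assumption.** For $\epsilon\in\mathbb R$ define

$$V(\epsilon):=\operatorname{meas}\{x\in\Omega:\ g(x)<\epsilon\},\qquad W(\epsilon):=\int_\Omega(\epsilon-g)_+\,dx .$$

The function $W$ is convex with left derivative $V$. It vanishes for $\epsilon\le0$ and increases strictly for $\epsilon\ge0$. For $\epsilon>0$ we introduce a number and a probability measure,

$$a(\epsilon):=\frac{W(\epsilon)}{V(\epsilon)}\in(0,\epsilon],\qquad \nu_\epsilon:=\frac{(\epsilon-g)_+}{W(\epsilon)}\,dx .$$

Given $\kappa\in[0,\infty]$, let $\gamma:=1/(\kappa+1)$ and $q:=1+\gamma$. We set $e_\kappa(t):=(1+\gamma t)_+^{\kappa+1}$ for $\kappa<\infty$ and $e_\infty(t):=e^t$.

ASSUMPTION 3.1. *The following limits exist as $\epsilon\searrow0$.*

1. **(limit measure)** *$\nu_\epsilon\rightharpoonup\nu$ for some measure $\nu$.*
2. **(growth of the level sets)** *There is $\kappa\in[0,\infty]$ such that*
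$$\frac{W(\epsilon+t\,a(\epsilon))}{W(\epsilon)}\to e_\kappa(t)\qquad\text{for all }t\in\mathbb R.\tag{3.1}$$

The limit $\nu$ is a probability measure on $K$. We put $\nu_\epsilon:=\nu$ for $\epsilon\le0$, so that $(\epsilon-g)_+dx=W(\epsilon)\nu_\epsilon$ for all real $\epsilon$.

REMARK 3.2. *Suppose that $V$ is regularly varying with index $\kappa<\infty$, that is, $V(t\epsilon)/V(\epsilon)\to t^\kappa$ for all $t>0$. An example is $V(\epsilon)\sim c\,\epsilon^\kappa|\log\epsilon|^j$. Dominated convergence gives $W(\epsilon)\sim\gamma\epsilon V(\epsilon)$. Hence*

$$a(\epsilon)\sim\gamma\epsilon,\qquad W(t\epsilon)/W(\epsilon)\to t_+^{\kappa+1}\quad\text{locally uniformly in }t,\tag{3.2}$$

*and (3.1) follows. If $V(\epsilon)=c\,e^{-1/\epsilon}$, then $a(\epsilon)\sim\epsilon^2$ and (3.1) holds with $\kappa=\infty$.*

*In the language of extreme value theory, (3.1) says that the tail function $W$ lies in the Weibull or the Gumbel domain of attraction. In particular, for finite $\kappa$ it is equivalent to regular variation of $V$, see [15, Chapter 1 and Appendix B].*

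For a measure $\mu=\rho\nu$ define

$$H(\mu):=\int\rho^q\,d\nu\quad\text{if }\kappa<\infty,\qquad H(\mu):=\int\rho\log\rho\,d\nu\quad\text{if }\kappa=\infty .$$

We set $H(\mu):=+\infty$ if $\mu$ has no density with respect to $\nu$. The functional $H$ is strictly convex, and its sublevel sets are weakly compact in $L^1(\nu)$. So if $H$ is finite somewhere on $M_0$, it has a unique minimizer in $M_0$, which we call $\mu^\dagger$.

If $\operatorname{meas}(K\cap\Omega)>0$, then $\kappa=0$, $q=2$, and $\nu$ is the normalized Lebesgue measure on $K\cap\Omega$. In this case $\mu^\dagger$ is the usual minimum norm solution. In general, $\mu^\dagger$ can be recognized by a source condition.

LEMMA 3.3. *Let $\rho\nu\in M_0$. Suppose that there are $b\in\mathbb R$ and $w\in Y$ with $\rho=(b+\mathcal S^\star w)_+^{\kappa+1}$ if $\kappa<\infty$, or $\rho=\exp(\mathcal S^\star w)$ if $\kappa=\infty$. Then $\rho\nu=\mu^\dagger$.*

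*Proof.* Let $\tilde\rho\nu\in M_0$. By convexity and $\tilde\rho\geq0$ we have, in the respective cases,

$$\tilde\rho^q-\rho^q\ge q\,(b+\mathcal S^\star w)(\tilde\rho-\rho),\qquad \tilde\rho\log\tilde\rho-\rho\log\rho\ge(1+\mathcal S^\star w)(\tilde\rho-\rho).$$

The right-hand sides integrate to zero, because both measures have the same mass and the same state. □

The next lemma explains how the positive part in (2.1) turns into a different nonlinearity.

LEMMA 3.4. *Let Assumption 3.1.1 hold. Let $\omega_j>0$, $b_j\to0$ and $0\le\sigma_j\to0$. Suppose that $W(b_j+\sigma_jt)/\omega_j\to m(t)$ for all $t\in\mathbb R$, where $m:\mathbb R\to\mathbb R$ is continuous. If $f_j\to f$ in $C(\bar\Omega)$, then*

$$v_j:=\omega_j^{-1}(b_j+\sigma_jf_j-g)_+\rightharpoonup m(f)\,\nu .$$

*Proof.* For a constant $t$ we have

$$\omega_j^{-1}(b_j+\sigma_jt-g)_+\,dx=\omega_j^{-1}W(b_j+\sigma_jt)\,\nu_{b_j+\sigma_jt}\rightharpoonup m(t)\nu .$$

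Let $0\le\psi\in C(\bar\Omega)$, and let $t_1<f<t_2$ on $\operatorname{supp}\psi$. Monotonicity yields

$$m(t_1)\int\psi\,d\nu\le\liminf\int\psi v_j\,dx\le\limsup\int\psi v_j\,dx\le m(t_2)\int\psi\,d\nu .$$

Now split an arbitrary non-negative test function by a partition of unity on whose supports $f$ has small oscillation. The claim follows from the local uniform continuity of $m$. □

**3.2. Finitely many measurements.** Let $\operatorname{cone}E$ denote the convex cone generated by $E$. We use the interior point condition

$$y_0\in\operatorname{int}\operatorname{cone}k(\operatorname{supp}\nu),\tag{3.3}$$

which is the usual constraint qualification in moment problems, cf. [3]. It has the following consequence:

$$w\ne0\ \text{ and }\ (w,y_0)_Y\ge0\quad\Longrightarrow\quad\max_{\operatorname{supp}\nu}\mathcal S^\star w>0 .\tag{3.4}$$

Indeed, a non-zero linear functional that is non-positive on the cone is negative in its interior.

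THEOREM 3.5. *Let $\dim Y<\infty$, and let Assumption 3.1 and (3.3) be satisfied. Then $\mu^\dagger$ exists and equals $e_\kappa(\mathcal S^\star w)\,\nu$ for some $w\in Y$. As $(\alpha,\delta)\to0$, without any coupling of the two parameters,*

$$u_{\alpha,\delta}\rightharpoonup\mu^\dagger\qquad\text{and}\qquad\|\mathcal Su_{\alpha,\delta}-y_0\|_Y\le\delta+C\,W^{-1}(\alpha).$$

*Proof.* Define $\epsilon\in(0,\beta)$ and $\theta>1$ by

$$\alpha=\theta\,W(\epsilon),\qquad\theta=\beta/(\beta-\epsilon).$$

Then $\epsilon\le W^{-1}(\alpha)\to0$. With $a=a(\epsilon)$, define $w_{\alpha,\delta}$ by $r_{\alpha,\delta}=\theta(r_0+a\,w_{\alpha,\delta})$. Formula (2.1) becomes

$$u_{\alpha,\delta}=\frac{(\epsilon+a\,\mathcal S^\star w_{\alpha,\delta}-g)_+}{W(\epsilon)} .\tag{3.5}$$

Thus $w_{\alpha,\delta}$ is a zero of the monotone map

$$T_{\alpha,\delta}(w):=\theta a\,w+\mathcal S\,\frac{(\epsilon+a\,\mathcal S^\star w-g)_+}{W(\epsilon)}-(z_\delta-\theta r_0).$$

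We show that $w_{\alpha,\delta}$ stays bounded. Otherwise there is a sequence of parameters tending to zero for which $\|w_j\|\to\infty$ and $\hat w_j:=w_j/\|w_j\|\to\hat w$. For fixed $R>0$ and large $j$, monotonicity gives $(T_j(R\hat w_j),\hat w_j)_Y\le0$. Since $z_\delta-\theta r_0\to y_0$, Lemma 3.4 and (3.1) imply

$$\int e_\kappa(R\,\mathcal S^\star\hat w)\,\mathcal S^\star\hat w\,d\nu\le(y_0,\hat w)_Y .$$

Let $R\to\infty$, and note that $e_\kappa(+\infty)=\infty$ and $e_\kappa(-\infty)=0$. We find first that $\mathcal S^\star\hat w\le0$ on $\operatorname{supp}\nu$, and then that $(y_0,\hat w)_Y\ge0$. This contradicts (3.4).

Hence every sequence of parameters tending to zero has a subsequence with $w_{\alpha,\delta}\to w$. Along it, $u_{\alpha,\delta}\rightharpoonup e_\kappa(\mathcal S^\star w)\nu$ by (3.5) and Lemma 3.4. By Lemmata 2.2 and 3.3 this limit is $\mu^\dagger$. The error estimate follows from

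$$\mathcal Su_{\alpha,\delta}-y_0=(z_\delta-z)-(\theta-1)r_0-\theta a\,w_{\alpha,\delta}.\qquad\square$$

EXAMPLE 3.6. Let $\psi$ be an increasing homeomorphism of $[0,1]$, let $0<m<1$, and take

$$\Omega=(0,1)^2,\qquad\beta=1,\qquad k(x)=(1-\psi(x_2),\,x_1),\qquad z=(2,m).$$

Then $r_0=(1,0)$, $g=\psi(x_2)$, and $V=\psi^{-1}$ on $[0,1]$. The solutions are the probability measures on the lower edge with mean $m$. The measure $\nu$ is the length measure on this edge, and (3.3) holds.

The solution set does not depend on $\psi$, but the limit does. For $\psi(t)=t^{1/\kappa}$ it has a density $(b_0+b_1x_1)_+^{\kappa+1}$. For $\psi(t)=1/(1-\log t)$ it has a density $\exp(b_0+b_1x_1)$. In the latter case a quadratic penalty selects the solution of maximal entropy.

**3.3. Non-degenerate maxima.** Now let $Y$ be arbitrary. We replace Assumption 3.1 and (3.3) by the following condition.

**(N)** *The set $K$ is a compact $C^2$-submanifold of $\Omega$ without boundary and of codimension $d\in\{1,\dots,n\}$. Near $K$, the kernel $k$ is $C^1$ and $p_0$ is $C^2$. For each $\xi\in K$, the restriction $A(\xi)$ of $-\nabla^2p_0(\xi)$ to the normal space $N_\xi$ is positive definite.*

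With $|B^d|$ the volume of the unit ball in $\mathbb R^d$, we put

$$\kappa:=\frac d2,\qquad\varphi:=\frac{2^\kappa|B^d|}{(\kappa+1)\sqrt{\det A}},\qquad c_0:=\int_K\varphi\,d\mathcal H^{n-d},\qquad\nu:=\frac{\varphi}{c_0}\,\mathcal H^{n-d}|_K .\tag{3.6}$$

Thus $q=(d+4)/(d+2)$. The weight $(\det A)^{-1/2}$ is familiar from Laplace's method [17]. The proof below follows the scheme of rescaled variational limits in [1], and truncated paraboloids serve as competitors, as in [12].

THEOREM 3.7. *Let (N) hold. Then Assumption 3.1 is satisfied with $\kappa$ and $\nu$ from (3.6). The quantity $\alpha^{d/(d+2)}\|u_\alpha\|_{L^2}^2$ stays bounded as $\alpha\to0$ if and only if some solution has a density in $L^q(\nu)$. In this case*

$$\lim_{\alpha\to0}\alpha^{\frac d{d+2}}\|u_\alpha\|_{L^2}^2=\frac4{d+4}\,c_0^{-\frac2{d+2}}H(\mu^\dagger),$$

*and $u_{\alpha,\delta}\rightharpoonup\mu^\dagger$ whenever $\alpha\to0$ and $\delta^{d+2}/\alpha\to0$.*

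*Proof.* Near $K$ we write $x=\xi+\eta$ with $\xi\in K$ and $\eta\in N_\xi$, so that $dx=j(\xi,\eta)\,d\eta\,d\mathcal H^{n-d}(\xi)$. Let $Q_\xi(\eta):=\frac12\eta\cdot A(\xi)\eta$. Uniformly in $\xi$, we have $j\to1$ and $g(\xi+\eta)=(1+o(1))Q_\xi(\eta)$ as $\eta\to0$. Outside any neighborhood of $K$, the function $g$ has a positive lower bound. For $t\ge0$,

$$\int_{N_\xi}(t-Q_\xi)_+\,d\eta=\varphi(\xi)\,t^{\kappa+1},\qquad\frac12\int_{N_\xi}(t-Q_\xi)_+^2\,d\eta=\varphi(\xi)\,\frac{t^{\kappa+2}}{\kappa+2}.\tag{3.7}$$

The substitution $\eta=\sqrt\epsilon\,\eta'$ now gives $\nu_\epsilon\rightharpoonup\nu$ and $V(\epsilon)\sim(\kappa+1)c_0\epsilon^\kappa$. So Assumption 3.1 holds by Remark 3.2. For the rest of the proof let

$$\epsilon:=(\alpha/c_0)^\gamma,\qquad G_\alpha(u):=\frac1\epsilon\int_\Omega\Big(gu+\frac\alpha2u^2\Big)dx .$$

*Lower bound.* Let $0\le v_\alpha\rightharpoonup\mu$ along a sequence $\alpha\to0$, and let $f\in C(\bar\Omega)$. Pointwise maximization shows

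$$\int fv_\alpha\,dx-G_\alpha(v_\alpha)\le\frac1{2\alpha\epsilon}\int(\epsilon f-g)_+^2\,dx\longrightarrow\frac1{\kappa+2}\int f_+^{\kappa+2}\,d\nu .$$

The limit follows from the same substitution and (3.7). If $\liminf G_\alpha(v_\alpha)$ is finite, then $\mu$ therefore defines a bounded functional on $L^{\kappa+2}(\nu)$. Since $\kappa+2$ is the exponent conjugate to $q$, the supremum over $f$ yields

$$\liminf G_\alpha(v_\alpha)\ge H(\mu)/q .\tag{3.8}$$

*Upper bound.* Suppose that $\mu^\dagger=\rho\nu$ exists. Let $\hat\rho:=\rho$ where $\rho^\gamma\le\epsilon^{-1/2}$, and $\hat\rho:=0$ elsewhere. Define

$$t(\xi):=\epsilon\,\hat\rho(\xi)^\gamma,\qquad v_\alpha(\xi+\eta):=\frac{(t(\xi)-Q_\xi(\eta))_+}{\alpha\,j(\xi,\eta)},$$

and extend $v_\alpha$ by zero. Where $v_\alpha>0$, we have $|\eta|\le C\sqrt{t(\xi)}\le C\epsilon^{1/4}$. We use (3.7) together with the identity

$$Q(t-Q)_++\tfrac12(t-Q)_+^2=t(t-Q)_+-\tfrac12(t-Q)_+^2$$

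and obtain

$$G_\alpha(v_\alpha)=\frac{1+o(1)}q\int\hat\rho^q\,d\nu\longrightarrow H(\mu^\dagger)/q .$$

By (3.7), the projection $\xi+\eta\mapsto\xi$ maps $v_\alpha\,dx$ to $\hat\rho\nu$. The function $jv_\alpha$ is even in $\eta$, so the linear term in the Taylor expansion of $k$ integrates to zero over each fiber. Therefore

$$\|\mathcal Sv_\alpha-\mathcal S(\hat\rho\nu)\|_Y\le o(1)\int\sqrt t\,\hat\rho\,d\nu\le o(\sqrt\epsilon)\int\rho^{1+\gamma/2}\,d\nu .$$

In addition,

$$\int(\rho-\hat\rho)\,d\nu\le\sqrt\epsilon\int_{\{\rho^\gamma>\epsilon^{-1/2}\}}\rho^q\,d\nu=o(\sqrt\epsilon).$$

Together these estimates give $\|\mathcal Sv_\alpha-y_0\|_Y=o(\sqrt\epsilon)$.

*Conclusion.* The condition $\delta^{d+2}/\alpha\to0$ means $\delta=o(\sqrt\epsilon)$. Comparing $u_{\alpha,\delta}$ with $v_\alpha$ in (2.2), we get $\limsup G_\alpha(u_{\alpha,\delta})\le H(\mu^\dagger)/q$. By Lemma 2.2 and (3.8), every cluster point equals $\mu^\dagger$.

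For $\delta=0$ the two bounds show that $D_\alpha/\epsilon\to q^{-1}\inf_{M_0}H$, also when the infimum is infinite. The function $\alpha\mapsto D_\alpha$ is concave with supergradient $\frac12\|u_\alpha\|_{L^2}^2$. Hence $D_\alpha=\frac12\int_0^\alpha\|u_s\|_{L^2}^2\,ds$, and a bound $\|u_\alpha\|_{L^2}^2\le C\alpha^{\gamma-1}$ forces the infimum to be finite.

Conversely, suppose that it is finite. For $\lambda>1$, concavity gives

$$\frac{D_{\lambda\alpha}-D_\alpha}{(\lambda-1)\alpha}\le\frac12\|u_\alpha\|_{L^2}^2\le\frac{D_\alpha-D_{\alpha/\lambda}}{(1-1/\lambda)\alpha}.$$

Multiply by $\alpha^{1-\gamma}$, let $\alpha\to0$, and then let $\lambda\to1$. The stated limit follows because $2\gamma/q=4/(d+4)$. □

If $K=\{x_1,\dots,x_N\}$ in (N), then every solution has a density in $L^q(\nu)$. The limit is the solution $\sum m_i\delta_{x_i}$ that minimizes

$$\sum_{i=1}^N|\det\nabla^2p_0(x_i)|^{\frac1{n+2}}\;m_i^{\frac{n+4}{n+2}} .$$

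The condition $\delta^{d+2}/\alpha\to0$ takes the place of the classical requirement $\delta^2/\alpha\to0$. It cannot be weakened in general.

EXAMPLE 3.8. Let $\Omega$ consist of two separated unit balls, and let $x$ denote the position relative to the respective center. Take $k=(1-|x|^2,x_1)$ on the first ball and $k=(1-|x|^2,0)$ on the second. Let $\beta=1$, $z=(2,0)$ and $z_\delta=(2,\delta)$. The solutions are the probability measures on the two centers, (N) holds with $d=n$, and $\mu^\dagger$ has equal masses.

Write $r_{\alpha,\delta}=(r_1,r_2)\to(1,0)$. By (2.1), $\alpha u_{\alpha,\delta}$ consists of two truncated paraboloids of equal curvature whose heights differ by $r_2^2/(4r_1)$. The first one is centered at $x_1=r_2/(2r_1)$. If $m_1$ is the mass in the first ball, then $\delta=r_2(1+m_1/(2r_1))$.

Convergence to $\mu^\dagger$ requires both heights to be $(c+o(1))\alpha^{2/(n+2)}$ with the same $c$. Hence it requires $\delta^{n+2}/\alpha\to0$.

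## 4. Necessity of the structural assumption.

Assumption 3.1 involves only the adjoint state. In this section we fix $\Omega$, $\beta$ and a function $p_0\in C(\bar\Omega)$ with $\max p_0=\beta$, and we consider all problems that have this adjoint state. We show that convergence alone, to whatever limits, implies the assumption.

The last step of the proof is a variant of the characterization of power means by homogeneity [16, Theorem 84]. Nonlinear means also appear in the analysis of finite-dimensional penalty methods [8].

THEOREM 4.1.

1. *For $Y=\mathbb R$, $k=p_0$ and $z=1+\beta$, the family $u_\alpha$ converges weakly-star as $\alpha\to0$ if and only if Assumption 3.1.1 holds.*
2. *Let Assumption 3.1.1 hold, and let $\operatorname{supp}\nu$ contain at least three points. Suppose that $u_\alpha$ converges weakly-star for every problem with $Y=\mathbb R^2$ that has the adjoint state $p_0$ and satisfies (3.3). Then Assumption 3.1.2 holds for some $\kappa\in[0,\infty]$.*

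*Proof.* In the first problem $r_0=1$, and the solutions are the probability measures on $K$. For small $\alpha$, (2.1) gives $u_\alpha=\|u_\alpha\|_{L^1}\nu_\epsilon$ with $\epsilon=\beta(1-1/r_\alpha)>0$. Here $\|u_\alpha\|_{L^1}\to1$, and $\epsilon$ depends continuously on $\alpha$ and tends to zero. This proves the first claim.

For the second claim let $h:=W^{-1}$ on $[0,\infty)$. This function is concave. Its left derivative $h'$ satisfies

$$\omega h'(\omega)=a(h(\omega))\to0\qquad\text{as }\omega\to0 .\tag{4.1}$$

*Step 1: test problems.* Choose distinct points $x_-,x_0,x_+\in\operatorname{supp}\nu$. Let $\psi_\pm:\bar\Omega\to[0,1]$ be continuous and equal to one near $x_\pm$, with disjoint supports that do not contain $x_0$. Put

$$t_\pm:=\pm\Big(\int\psi_\pm\,d\nu\Big)^{-1},\qquad t_0:=0,\qquad f:=t_-\psi_-+t_+\psi_+ .$$

Then $t_-\le f\le t_+$, $\int f\,d\nu=0$, and $f=t_i$ near $x_i$. Define $\lambda\in(0,1)$ by $(1-\lambda)t_-+\lambda t_+=0$.

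For $0<\tau<t_+$ take $k=(p_0,f)$ and $z=(1+\beta,\tau)$. Then $y_0=(\beta,\tau)$ and $r_0=(1,0)$, and (3.3) holds. By hypothesis $u_\alpha\rightharpoonup\mu$, where $\mu$ is a probability measure with $\int f\,d\mu=\tau$. With $r_\alpha=(r_1,r_2)$ we can write

$$u_\alpha=\frac{(b+\sigma f-g)_+}{\omega},\qquad\omega=\frac\alpha{r_1},\quad b=\beta\Big(1-\frac1{r_1}\Big),\quad\sigma=\frac{r_2}{r_1}.$$

All three numbers tend to zero. Near $x_i$, the measure $u_\alpha\,dx$ equals $\omega^{-1}W(b+\sigma t_i)\,\nu_{b+\sigma t_i}$. Hence $W(b+\sigma t_i)/\omega$ has a finite limit $s_i$, and $\mu=s_i\nu$ near $x_i$.

If $\sigma\le0$ along a sequence, then $f\cdot(\mu-s_0\nu)\le0$ as a measure. This is impossible, because the measure has total mass $\tau$. So $\sigma>0$ for small $\alpha$. It follows that

$$s_-\le s_0\le s_+,\qquad s_-\nu\le\mu\le s_+\nu,\qquad f\cdot(\mu-s_0\nu)\ge0 .$$

Since $\mu\ne\nu$, the second relation gives $s_-\le1\le s_+$ and $s_-<s_+$. Restricting the third one to neighborhoods of $x_\pm$ gives $s_+-s_-\le C\tau$, with $C$ independent of $\tau$. From now on, $\tau$ is so small that $s_->0$.

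By continuity in $\alpha$, the parameter $\omega$ takes all small positive values. Therefore, for each such $\tau$, there are numbers $s_i(\omega)$ with $s_i(\omega)\to s_i$ as $\omega\to0$ and

$$(1-\lambda)\big[h(\omega s_0(\omega))-h(\omega s_-(\omega))\big]=\lambda\big[h(\omega s_+(\omega))-h(\omega s_0(\omega))\big].\tag{4.2}$$

*Step 2: compactness.* Fix one value of $\tau$. We claim that $s_-<s_0$. Otherwise the left-hand side of (4.2) is at most $o(1)\,\omega h'(\omega s_-/2)$, while the right-hand side is at least $c\,\omega h'(2\omega s_+)$. Then $h'(R\omega)/h'(\omega)\to0$ for $R=4s_+/s_-$. Consequently $\omega h'(\omega)\to\infty$ along $\omega=R^{-j}$, which contradicts (4.1).

Choose $s_-<s'<s''<s_0$. For small $\omega$, the left-hand side of (4.2) is at least $c\,\omega h'(\omega s')$, and the right-hand side is at most $C\omega h'(\omega s'')$. Thus $h'(\omega s')\le Ch'(\omega s'')$. Consider

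$$L_\omega(s):=\frac{h(\omega s)-h(\omega)}{\omega h'(\omega)},\qquad s>0 .$$

We iterate the last inequality and use the monotonicity of $h'$. It follows that, as $\omega\to0$, the derivatives $L_\omega'(s)=h'(\omega s)/h'(\omega)$ stay between positive constants on each compact subset of $(0,\infty)$. So every sequence $\omega\to0$ has a subsequence along which $L_\omega$ converges locally uniformly. Each limit $L$ is concave and strictly increasing, with $L(1)=0$ and $L(s)\le s-1$.

*Step 3: identification of the limit.* Let $\ell(x):=L(e^x)$ and $\xi_\pm:=\log(s_\pm/s_0)$. Applying (4.2) with $e^x\omega$ in place of $\omega$, we get

$$\ell(x)=(1-\lambda)\,\ell(x+\xi_-)+\lambda\,\ell(x+\xi_+)$$

for all $x\in\mathbb R$ and all small $\tau$. The numbers $\xi_\pm$ are not both zero, and they tend to zero with $\tau$. Every mollification $\tilde\ell$ of $\ell$ satisfies the same equation and has $\tilde\ell'>0$. Taylor's formula shows that

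$$\frac{\tilde\ell''(x)}{\tilde\ell'(x)}=-2\lim_{\tau\to0}\frac{(1-\lambda)\xi_-+\lambda\xi_+}{(1-\lambda)\xi_-^2+\lambda\xi_+^2}=:\gamma .$$

The number $\gamma$ does not depend on $x$, on the mollifier, or on $L$. Hence $\ell''=\gamma\ell'$ in the sense of distributions. The normalization of $L$ gives $L(s)=(s^\gamma-1)/\gamma$, to be read as $\log s$ if $\gamma=0$. In particular, the whole family $L_\omega$ converges.

Concavity gives $\gamma\le1$. It also implies convergence of the derivatives, $h'(\omega s)/h'(\omega)\to s^{\gamma-1}$. If $\gamma$ were negative, then $\omega h'(\omega)\to\infty$ along $\omega=2^{-j}$, again contradicting (4.1). So $\gamma=1/(\kappa+1)$ for some $\kappa\in[0,\infty]$.

Finally, let $\omega=W(\epsilon)$. The left-hand side of (3.1) is non-negative and non-decreasing in $t$, and it takes the value $s$ at $t=L_\omega(s)$. It therefore converges to $e_\kappa(t)$. □

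Suppose that $\nu$ exists and that its support has at least three points, and consider all problems with adjoint state $p_0$ that satisfy $\dim Y<\infty$ and (3.3). By Theorems 3.5 and 4.1, exactly one of the following is true:

- The regularized solutions diverge for some problem with two measurements.
- They converge for all these problems, and the limits minimize one and the same functional. This functional is an $L^q(\nu)$-norm with $1<q\le2$, or $\int\rho\log\rho\,d\nu$.

Both parts of Assumption 3.1 can fail.

EXAMPLE 4.2. Let $\Omega=(0,1)$. Choose $g\in C^\infty[0,1]$, positive in $\Omega$, such that for small $x>0$

$$g(x)=e^{-1/x},\qquad g(1-x)=e^{-1/\chi(x)},\qquad\chi(x):=\frac{x}{3+\sin\log x}.$$

The two endpoints contribute $V_0(\epsilon)=1/|\log\epsilon|$ and $V_1=\chi^{-1}(V_0)$ to $V$. Since $\chi$ is bi-Lipschitz, both are regularly varying with index zero. The ratio of the corresponding masses of $\nu_\epsilon$ is thus asymptotic to $V_1/V_0=3+\sin\log V_1$, which has no limit. By Theorem 4.1.1, $u_\alpha$ diverges for a problem with a single measurement and a smooth kernel.

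Next, take $\psi^{-1}(\epsilon)=\epsilon\,(3+\sin\log\epsilon)/3$ in Example 3.6. Then $\nu$ exists and $c\epsilon\le V(\epsilon)\le C\epsilon$. Condition (3.1) fails for finite $\kappa$, since $V$ is not regularly varying. It fails for $\kappa=\infty$, since $a(\epsilon)\ge c\epsilon$ makes its left-hand side vanish for $t\le-1/c$. By Theorem 4.1.2, even a two-sided version of the level set bound in [21] does not ensure convergence.

## 5. Analytic kernels.

In this section $\dim Y<\infty$, and $\Omega$ and $k$ are globally subanalytic. For instance, $\Omega$ may be a polytope or a ball, and $k$ may be real analytic near $\bar\Omega$ or a continuous spline. We rely on the following results.

- **(F1)** Parameter integrals of globally subanalytic functions are finite sums of products of globally subanalytic functions and logarithms of positive such functions [7, 9]. In particular, they are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [11].
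- **(F2)** Definable functions of one variable are piecewise monotone, and the number of pieces is bounded in definable families. If all fibers of a definable surjection $E\to E'$ have dimension $m$, then $\dim E=\dim E'+m$. See [10, Chapters 3 and 4].
- **(F3)** Let $f_1,f_2$ be continuous subanalytic functions on a compact set with $\{f_2=0\}\subset\{f_1=0\}$. Then $|f_1|\le C|f_2|^\lambda$ for some $\lambda\in(0,1)$. This is the Łojasiewicz inequality [2, Theorem 6.4].

O-minimality was used to prove convergence of central paths in [14], and the first part of the next theorem follows that idea. The main work is the identification of the limit.

THEOREM 5.1. *Let $\dim Y<\infty$, and let $\Omega$ and $k$ be globally subanalytic. Put $Z:=\{z\in Y:\ y_0\ne0\}$.*

1. *For every $z\in Z$, Assumption 3.1 holds with a finite rational $\kappa$, and $u_\alpha$ converges weakly-star as $\alpha\to0$.*
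2. *For almost every $z\in Z$ the following is true. If some solution is carried by $\operatorname{supp}\nu$, then $\mu^\dagger$ exists, $\mu^\dagger=(\mathcal S^\star w)_+^{\kappa+1}\nu$ for some $w\in Y$, and $u_\alpha\rightharpoonup\mu^\dagger$.*

The hypothesis of the second part holds if $\operatorname{supp}\nu=K$, and also if some solution has a density in $L^q(\nu)$.

*Proof.* By (F1) and the Puiseux expansion of subanalytic functions of one variable, $V(\epsilon)\sim c\,\epsilon^\kappa|\log\epsilon|^j$ with a rational $\kappa\ge0$. So (3.1) and (3.2) hold.

The residual $r_\alpha$ is the unique solution of $r+\alpha^{-1}\mathcal S(\mathcal S^\star r-\beta)_+=z$. It is therefore definable as a function of $(z,\alpha)$, and so are $r_0$ and $D_\alpha$. For each polynomial $\psi$, the functions $\epsilon\mapsto\int\psi\,d\nu_\epsilon$ and $\alpha\mapsto\int\psi u_\alpha\,dx$ are bounded and definable. By (F2) they have limits at zero. Since polynomials are dense in $C(\bar\Omega)$, the first claim follows.

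We prove the second claim in four steps.

*Step 1: a gradient estimate for almost all data.* For $\alpha\ge0$ the optimal value is a convex function of $z$. If $z$ is replaced by $z+z'$, it increases by at most $(r_\alpha,z')_Y+\frac12\|z'\|_Y^2$. Hence it is continuously differentiable with gradient $r_\alpha$. In particular, $Z$ is open and

$$\nabla_zD_\alpha=r_\alpha-r_0=:\zeta_\alpha .$$

Fix $j\in\mathbb N$ and a closed cube $Q\subset Z$, and let $F_\alpha:=D_\alpha^{1/j}$. By Dini's theorem, $F_\alpha\to0$ uniformly on $Q$. By (F2), $F_\alpha$ has a uniformly bounded number of monotone pieces on the segments in $Q$ parallel to its edges. Therefore

$$\int_Q\|\nabla F_\alpha\|\,dz\le C\max_QF_\alpha\to0 .$$

For each $z$, the limit of $\|\nabla F_\alpha(z)\|$ exists in $[0,\infty]$ by (F2). By Fatou's lemma it is zero almost everywhere. Thus, for almost all $z\in Z$,

$$\|\zeta_\alpha\|=o\big(D_\alpha^{1-1/j}\big)\qquad\text{for all }j\in\mathbb N .\tag{5.1}$$

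*Step 2: a relative interior point condition for almost all data.* Let $Y_K:=\operatorname{span}k(K)$ and $\Gamma:=\operatorname{cone}k(\operatorname{supp}\nu)\subset Y_K$. These sets depend on $z$ only through $r_0$. The dependence is definable, by Carathéodory's theorem and because

$$x\in\operatorname{supp}\nu\quad\Longleftrightarrow\quad\lim_{\epsilon\searrow0}\int(t-|x-x'|)_+\,d\nu_\epsilon(x')>0\ \text{ for all }t>0 .$$

Let $E$ be the definable set of all $z\in Z$ for which $y_0$ lies on the boundary of $\Gamma$ relative to $Y_K$.

By the optimality conditions, the fiber of the map $Z\ni z\mapsto r_0$ over $r_0$ is $r_0+(\operatorname{cone}k(K)\setminus\{0\})$. It has dimension $\dim Y_K$, and its intersection with $E$ has smaller dimension. Partition the image according to these two dimensions and apply (F2). We obtain $\dim E<\dim Y$, so $E$ is a null set.

From now on let $z\notin E$ satisfy (5.1), and let some solution be carried by $\operatorname{supp}\nu$. Then $y_0\in\Gamma$, so $y_0$ is an interior point of $\Gamma$ in $Y_K$. Hence (3.4) holds for all $w\in Y_K$.

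*Step 3: the component orthogonal to $Y_K$ is negligible.* Let $P$ be the orthogonal projection onto $Y_K$, and let $s_\alpha:=\|P\zeta_\alpha\|$. We have $\alpha u_\alpha=(\mathcal S^\star\zeta_\alpha-g)_+$ and $\mathcal Su_\alpha=y_0-\zeta_\alpha$. Testing the first equation with $u_\alpha$ gives

$$\alpha\|u_\alpha\|_{L^2}^2+\int gu_\alpha\,dx+\|\zeta_\alpha\|^2=(\zeta_\alpha,y_0)_Y .$$

With (2.2) and $y_0\in Y_K$ we conclude

$$0<D_\alpha\le(P\zeta_\alpha,y_0)_Y\le Cs_\alpha .\tag{5.2}$$

The function $k-Pk$ vanishes on $K$. So (F3) gives $\|k-Pk\|\le Cg^\lambda$. For every $\tau>0$, Young's inequality yields

$$|\mathcal S^\star(\zeta_\alpha-P\zeta_\alpha)|\le C\|\zeta_\alpha\|\,g^\lambda\le\tau g+C_\tau\|\zeta_\alpha\|^{1/(1-\lambda)} .$$

By (5.1) with $j\ge1/\lambda$ and by (5.2), the last term is $o(s_\alpha)$. Hence, for each $\tau>0$ and all sufficiently small $\alpha$,

$$|\mathcal S^\star\zeta_\alpha-\mathcal S^\star P\zeta_\alpha|\le\tau\,(g+s_\alpha)\qquad\text{on }\bar\Omega .\tag{5.3}$$

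*Step 4: passage to the limit.* Let $\epsilon:=W^{-1}(\alpha)$. Take a sequence $\alpha\to0$ along which $P\zeta_\alpha/s_\alpha\to\hat w$. By (5.2), $(\hat w,y_0)_Y\ge0$. By Step 2 there are $\tau\in(0,1)$ and a relatively open set $O\subset\bar\Omega$ with $\nu(O)>0$ on which $\mathcal S^\star\hat w>3\tau$. Then (5.3) gives $\alpha u_\alpha\ge(\tau s_\alpha-2g)_+$ on $O$ for small $\alpha$. Consequently

$$\alpha\|u_\alpha\|_{L^1}\ge2\,W(\tau s_\alpha/2)\,\nu_{\tau s_\alpha/2}(O).$$

The lower limit of the last factor is at least $\nu(O)$. Thus, for some $C\geq1$, we have $W(\tau s_\alpha/2)\le C\,W(\epsilon)\le W(C\epsilon)$, where the second inequality uses convexity. So $s_\alpha/\epsilon$ is bounded, and $P\zeta_\alpha/\epsilon\to w$ along a subsequence.

Now let $\tau\in(0,1)$ be arbitrary. Applying (5.3) with a sufficiently small constant, we find that eventually

$$\big(\epsilon(\mathcal S^\star w-\tau)-(1+\tau)g\big)_+\le W(\epsilon)\,u_\alpha\le\big(\epsilon(\mathcal S^\star w+\tau)-(1-\tau)g\big)_+ .$$

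By Lemma 3.4 and (3.2), the limit $\mu$ of $u_\alpha$ satisfies

$$(1+\tau)^{-\kappa}(\mathcal S^\star w-\tau)_+^{\kappa+1}\,\nu\le\mu\le(1-\tau)^{-\kappa}(\mathcal S^\star w+\tau)_+^{\kappa+1}\,\nu .$$

Letting $\tau\to0$ gives $\mu=(\mathcal S^\star w)_+^{\kappa+1}\nu$. Lemmata 2.2 and 3.3 show that $\mu=\mu^\dagger$. □

The exceptional set of data can be non-empty. The following example also shows that (3.3) and the non-degeneracy in (N) cannot simply be omitted.

EXAMPLE 5.2. Let $\Omega$ consist of two separated copies of $(-1,1)$. Take $k=(1-x^6,x^2)$ on the first and $k=(1-x^6,0)$ on the second, with $\beta=1$ and $z=(2,0)$. The solutions are the probability measures on the two midpoints, and $\mu^\dagger=\nu$ has equal masses.

Write $r_\alpha=(1+s,-t)$. Then $t$ is the second moment of $u_\alpha$ on the first interval. On the two intervals, $\alpha u_\alpha$ equals

$$\big(s-(1+s)x^6-tx^2\big)_+\qquad\text{and}\qquad\big(s-(1+s)x^6\big)_+ ,$$

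respectively. The second interval carries at least half of the mass. Hence $\alpha$ is of order $s^{7/6}$, and $u_\alpha\le Cs^{-1/6}$.

Let $m$ be the mass on the first interval. The bound on the density implies $t\ge c\,m^3s^{1/3}$. The support lies in $\{|x|\le\sqrt{s/t}\}$, so $m\le Cs^{-1/6}\sqrt{s/t}$. Together these inequalities give $m^{5/2}\le Cs^{1/6}\to0$. Thus $u_\alpha$ converges to the Dirac measure at the second midpoint, and not to $\mu^\dagger$.

It remains open to identify the limit when no solution is carried by $\operatorname{supp}\nu$. This happens, for instance, if $K$ is finite and the data require mass at maxima of $p_0$ with different exponents $\kappa$. In the setting of this section the limit still exists by Theorem 5.1.1, and we expect it to be determined by a hierarchy of minimization problems. It would also be of interest to admit non-zero bounds on parts of $\Omega$, as in [21], where solutions can have both a regular and a singular part.
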